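# Sharp threshold for the number of linear relations among high-dimensional mean vectors with unequal covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many linear relations hold among the mean vectors of several high-dimensional populations when neither the coefficients nor the covariance matrices are known. The covariance matrices may be unequal, and the number of populations may grow. We construct an upper confidence bound for the number of relations, valid uniformly over the mean vectors, by adding a self-consistent diagonal correction to the matrix of weighted $L_2$ statistics. We then identify an explicit spectral radius $\kappa$ that governs the problem. If $\kappa<1$ and the smallest signal is large enough, the bound recovers the true number. If $\kappa>1$, the populations are normal and the number of relations is bounded, then no valid procedure based on these statistics can recover it. In sufficiently high dimension, no rotation-invariant procedure can. The classical smallest-root rule can miss this threshold by an unbounded factor.

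## 1 Introduction

Data with far more variables than observations are now routine, and inference on their mean vectors has a large literature. The two-sample problem was treated in [1, 2]. For $q$ populations with means $\mu_1,\dots,\mu_q\in\mathbb R^p$ and unequal covariance matrices, tests of $\sum_i\beta_i\mu_i=0$ were developed in [3, 4]. Li, Hong, Niu and Bai [5] placed such tests in a weighted framework by random integration, and [6] extended it to several simultaneous constraints.

However, all these tests need the coefficients in advance. The motivation in [5] is to find relations such as $\mu_2=2\mu_3$ after equality of the means has been rejected. At that stage one seldom knows which relations to try, or whether there are any.

Suppose that $x_{i1},\dots,x_{in_i}$, $i=1,\dots,q$, are independent random samples with means $\mu_i$ and covariance matrices $\Sigma_i$. Let $\mathcal B\subseteq\mathbb R^q$ be a given $m$-dimensional space of admissible coefficients, and put

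$$k=\dim\Big\{\beta\in\mathcal B:\ \sum_{i=1}^q\beta_i\mu_i=0\Big\}.$$

Our interest is in the hypotheses

$$\mathrm H_{0j}:\ k>j\quad\text{vs.}\quad \mathrm H_{1j}:\ k\le j,\qquad j=0,\dots,m-1.\tag{1}$$

The case $m=1$ is the problem of [5]. When $\mathcal B$ is the space of contrasts, (1) is the dimensionality problem of Fisher [7] and Anderson [8].

In high dimension, Schott [9] gave a test of dimensionality under a common covariance matrix, and [10] derived limit laws for the MANOVA roots. A related question for covariance matrices is studied in [11]. For a scalar coefficient in instrumental variable regression, [12] characterizes when consistent testing is possible. Sharp detection thresholds are known for signals of small rank [13, 14], and there are results under inhomogeneous noise [15, 16]. To our knowledge, no sharp threshold is available for (1), where the signal may have nearly full rank and the covariance matrices differ.

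In this paper, we obtain this threshold and attain it. Its simplest form arises when $\mathcal B=\mathbb R^q$ and the means are linearly independent. Let $\Phi$ be the inverse of the matrix $(\mu_i^\top W\mu_l)$, where $W$ is the weight matrix, and let $\tau_{il}=\operatorname{tr}(W\Sigma_iW\Sigma_l)/(n_in_l)$. The deciding quantity is

$$\kappa^2=\text{spectral radius of }(\Phi\circ\Phi)\,\tau,$$

where $\circ$ is the entrywise product. The transition occurs at $\kappa=1$. It holds for each sequence of mean configurations, not only in the worst case, and the same formula covers any bounded number of relations.

Several ideas come from earlier work. Our correction is an Onsager term [17], and its equation is related to the matrix Dyson equation [18, 19]. For homogeneous noise, $\kappa<1$ is the familiar condition for an outlier to separate in a deformed Wigner matrix [20]. The power proof uses random characteristics [21]. The lower bound uses a conditioned second moment, as in [14], and a Gaussian approximation of the type in [22]. The new ingredients are a null bound that holds for every signal matrix and a least favorable mixture that matches it under unequal covariance matrices.

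The paper is arranged as follows. Section 2.1 constructs the procedure, Section 2.2 controls its level, and Section 2.3 establishes the threshold. Section 3 compares it with the smallest-root rule, and Section 4 concludes. Proofs are in Appendix A.

## 2 Methodology and main results

### 2.1 Construction of the test statistic

Fix a positive definite $W$, for instance the random integration weight of [5]. Let $\bar x_i$ and $S_i$ be the sample means and covariance matrices, and let $M$ have rows $\mu_i^\top$. Define the $q\times q$ matrix

$$\mathbf T_{il}=\bar x_i^\top W\bar x_l-\mathbf 1_{\{i=l\}}\operatorname{tr}(WS_i)/n_i .$$

It is unbiased for $MWM^\top$, and $T_n(\beta)=\beta^\top\mathbf T\beta$ is the statistic of [5].

Put $\Lambda=\operatorname{diag}(\tau_{ii}^{1/2})$, and choose a $q\times m$ basis $B$ of $\mathcal B$ with $B^\top\Lambda B=I$. The standardized signal is

$$G=B^\top MWM^\top B,\qquad\text{so that } k=\dim\ker G.$$

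Let $\lambda$ be the smallest nonzero eigenvalue of $G$. With $G^+$ the Moore–Penrose inverse, define

$$\Phi=BG^+B^\top,\qquad \kappa^2=\text{spectral radius of }(\Phi\circ\Phi)\tau.\tag{2}$$

For $i\ne l$, estimate $\tau_{il}$ by $\tilde\tau_{il}=\operatorname{tr}(WS_iWS_l)/(n_in_l)$. Let $\tilde\tau_{ii}$ be the average of $\{(x_{ia}-x_{ib})^\top W(x_{ic}-x_{ie})\}^2/(4n_i^2)$ over distinct $a,b,c,e$. Put $\hat\Lambda=\operatorname{diag}(\tilde\tau_{ii}^{1/2})$ and

$$\hat\tau=\hat\Lambda\,(\hat\Lambda^{-1}\tilde\tau\hat\Lambda^{-1})_+\,\hat\Lambda,$$

where $(\cdot)_+$ sets negative eigenvalues to zero. Let $\hat B$ be a basis of $\mathcal B$ with $\hat B^\top\hat\Lambda\hat B=I$.

Searching over $\beta$ biases the minimum of $T_n(\beta)$ downward. We offset this bias by a diagonal matrix computed from the corrected matrix itself. For $t\ge1$ let $f_t(x)=1/\max(x,t)$, applied to symmetric matrices through their eigenvalues.

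**Lemma 2.1.** *The equation*

$$H=\hat B^\top\{\mathbf T+\operatorname{diag}(\hat\tau r)\}\hat B,\qquad r_i=\{\hat Bf_t(H)\hat B^\top\}_{ii},\tag{3}$$

*has a unique symmetric solution $\hat H_t$. It is found by minimizing a strongly convex function of $q$ variables.*

Write $\lambda_1(H)\le\lambda_2(H)\le\cdots$ for the eigenvalues of $H$. Given a critical value $\omega\ge1$, we reject $\mathrm H_{0j}$ if, for some integer $u\ge\omega$ and $t=u^2\sqrt{j+1}$,

$$\lambda_{j+1}(\hat H_t)\ge 20ut\qquad\text{and}\qquad \|f_t(\hat H_t)\|_F^2\le u.\tag{4}$$

Let $\hat k$ be the smallest rejected $j$. Set $\hat k=m$ if nothing is rejected or if $\hat\Lambda$ is singular.

### 2.2 The asymptotic null behavior of $\hat k$

Put

$$A_i=W^{1/2}\Sigma_iW^{1/2}/n_i,\qquad d=\min_i\tau_{ii}/\|A_i\|^2,\qquad n_0=\min_in_i,\qquad N=\sum_in_i.$$

Thus $d\le p$ is an effective dimension. All quantities, including $\omega$, may vary along a sequence of models.

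**Assumption A.** There is a constant $c_0>0$ such that $\tau_{il}\ge c_0(\tau_{ii}\tau_{ll})^{1/2}$ for all $i,l$.

**Assumption B.** One of the following holds.

- **(B1)** The populations are normal, and $q^3=o\{\min(d,n_0^2)\}$.
- **(B2)** For a constant $C_0$, $\mathbb E\{w^\top(x_{i1}-\mu_i)\}^4\le C_0(w^\top\Sigma_iw)^2$ for all $w$ and $i$, and $q^{10}=o\{\min(d,n_0)\}$.

Assumption A holds whenever the $A_i$ have bounded condition numbers, whatever their scales and however unbalanced the samples. The requirement $d\to\infty$ is the usual condition $\operatorname{tr}A_i^4=o(\operatorname{tr}^2A_i^2)$. The moment condition in (B2) is implied by the factor model of [5]. No relation between $p$ and the sample sizes is imposed, and the means are unrestricted.

**Theorem 2.2.** *Under Assumptions A and B, there are absolute constants $C,c>0$ such that*

$$\sup_M\ \mathrm P_M(\hat k<k)\le Ce^{-c\omega^2}+o(1).$$

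Hence a fixed $\omega$, depending only on the desired level, controls the familywise error in (1).

### 2.3 The power analysis

**Theorem 2.3.** *Under Assumptions A and B, if*

$$\limsup\kappa<1\qquad\text{and}\qquad \frac{\lambda}{\omega^3\sqrt{k+1}}\to\infty,$$

*then $\mathrm P(\hat k\le k)\to1$. If also $\omega\to\infty$, then $\mathrm P(\hat k=k)\to1$.*

For the converse, call a possibly randomized procedure $\tilde k$ *valid* if $\limsup\sup_M\mathrm P_M(\tilde k<k)<1$. The covariance matrices are held at their true values in this supremum. Every upper confidence bound with a positive confidence level is valid.

**Theorem 2.4.** *Let the populations be normal and let Assumption A hold. Suppose that $k<m$, that $k$ is bounded, and that either $\liminf\kappa>1$ or $\lambda$ is bounded. Then*

$$\liminf\mathrm P(\tilde k>k)>0$$

*for every valid procedure $\tilde k$ in either of the following cases.*

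1. *$q^3=o(d)$, and $\tilde k$ is a function of $\{T_n(\beta):\beta\in\mathcal B\}$ and the residuals $x_{ij}-\bar x_i$.*
2. *$N^3=o(d)$, and $\tilde k$ is a function of $\{\sum_i\beta_i\bar x_i:\beta\in\mathcal B\}$ and the residuals that is invariant under the linear maps of $\mathbb R^p$ preserving $W$.*

When $\mathcal B=\mathbb R^q$, case 2 also constrains procedures that are not invariant. Average such a procedure over the rotation group, which preserves $\kappa$ and $\lambda$. If the procedure is valid uniformly over rotations of the model, it must then fail at some rotation of the given configuration.

The three theorems together give the threshold.

**Corollary 2.5.** *Assume A and (B1). Let $k<m$ be bounded, and let $\kappa\to\kappa_0\in[0,\infty]\setminus\{1\}$. Within class 1, there is a procedure satisfying*

$$\sup_M\mathrm P_M(\tilde k<k)\to0\qquad\text{and}\qquad\mathrm P(\tilde k=k)\to1$$

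*if and only if $\kappa_0<1$ and $\lambda\to\infty$.*

**Remark 2.6.** Let $\gamma_j$ be the nonzero eigenvalues of $G$. By (A.2) below,

$$c_0^2\sum_j\gamma_j^{-2}\le\kappa^2\le\sum_j\gamma_j^{-2},$$

with equality on the right for proportional covariance matrices. So, for bounded $k$ and $m\to\infty$, the condition $\lambda\ge(1+\varepsilon)\sqrt m$ suffices for every covariance structure satisfying our assumptions. The constant 1 cannot be lowered. For a known coefficient vector, $\lambda\to\infty$ is enough, so $\sqrt m$ is the worst-case price of not knowing the coefficients.

## 3 Comparison with the smallest-root rule

The direct approach to (1) is to invert the test of [5]. It concludes that $k=0$ when $T_n(\beta)$ is significant for every nonzero $\beta\in\mathcal B$. At any level below $1/2$, this requires $B^\top\mathbf TB$ to be positive definite, so it is a smallest-root rule in the tradition of [8]. We compare the two procedures analytically.

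**Proposition 3.1.** *Assume (B1), with $q\to\infty$, $\mathcal B=\mathbb R^q$, equal sample sizes, equal covariance matrices and fixed $\omega$. Suppose that either*

- *(a) $G=\theta\sqrt q\,I$ for a fixed $\theta\in(1,2)$; or*
- *(b) $G=\operatorname{diag}(\theta,\theta\sqrt q,\dots,\theta\sqrt q)$, where $\theta\to\infty$ and $\theta=o(q^{1/4})$.*

*Then, with probability tending to one, $\hat k=0$ while $T_n(\beta)<0$ for some $\beta$.*

Thus the smallest-root rule loses at least a factor of two for equal signals. For unequal signals it can lose a factor of order $q^{1/4}$.

## 4 Conclusions and discussions

We have shown that the spectral radius (2), together with the smallest signal $\lambda$, decides whether a bounded number of linear relations can be determined. One procedure attains the threshold without knowing the coefficients or the covariance matrices.

Some questions remain open. We do not treat the boundary $\kappa=1$. Theorems 2.2 and 2.3 allow $k$ to diverge, but the matching lower bound is proved only for bounded $k$. The growth conditions on $q$ are probably not the weakest possible. Finally, the constants in (4) were chosen to simplify the proofs, and we have not studied their calibration in small samples.

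## Appendix A Proofs of main results

### A.1 Notation and proof of Lemma 2.1

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Replacing $x_{ij}$ by $\tau_{ii}^{-1/4}W^{1/2}x_{ij}$ and $\mathcal B$ by $\Lambda^{1/2}\mathcal B$ leaves $k,\hat k,\kappa,\lambda$ unchanged. We therefore assume

$$W=I,\qquad\tau_{ii}=1,\qquad B^\top B=I,\qquad \|A_i\|^2\le1/d.$$

Write $\tau_{il}=a_i^\top a_l$ with unit vectors $a_i\in\mathbb R^q$. For $b\in\mathbb R^q$ and symmetric $m\times m$ matrices $P$, define

$$D(b)=B^\top\operatorname{diag}(a_i^\top b)B,\qquad D_l=D(e_l),\qquad a(P)=\big(\operatorname{tr}D_lP\big)_l,$$

$$\mathcal T(P)=\sum_lD_lPD_l=B^\top(\tau\circ BPB^\top)B,\qquad K(P)=\big(\operatorname{tr}PD_lPD_{l'}\big)_{l,l'}.$$

The maps $D$, $a$ and $\mathcal T$ extend linearly to complex arguments. Directly from the definitions,

$$\begin{gathered}\|D(b)\|\le|b|,\qquad |a(P)|\le\|P\|_1,\qquad \sum_lD_l^2\preceq I,\\ \|\mathcal T(P)\|\le\|P\|,\qquad\|\mathcal T(P)\|_F\le\|P\|_F.\end{gathered}\tag{A.1}$$

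For real $P$, Assumption A gives $\operatorname{tr}P\mathcal T(P)\ge c_0\|P\|_F^2$.

We have $b^\top K(P)b=\operatorname{tr}\{PD(b)\}^2$. Hence $K$ is increasing on positive semidefinite matrices, and $\kappa^2=\|K(G^+)\|$. Since $D(a_1)\succeq c_0I$, for $P\succeq0$ we get

$$c_0^2\|P\|_F^2\le\|K(P)\|\le\operatorname{tr}K(P)\le\|P\|_F^2.\tag{A.2}$$

Let $\tilde X$ be a symmetric $q\times q$ matrix with independent centered normal entries on and above the diagonal, with variances $(1+\mathbf 1_{\{i=l\}})\tau_{il}$. Put $X=B^\top\tilde XB$. Its covariance operator is $2\mathcal T$, so $\operatorname{tr}(PX)$ has $L^2$ norm at most $\sqrt2\|P\|_F$. Moreover,

$$\mathbb E(XPX)=\mathcal S(P):=D(a(P))+\mathcal T(P).\tag{A.3}$$

Sections A.2–A.4 treat the model $Y=G+X$. Sections A.5–A.7 return to the data.

*Proof of Lemma 2.1.* Let $\ell_t'=-f_t$, so that $\ell_t$ is convex, and write $\hat\tau=\hat A\hat A^\top$. The function

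$$b\mapsto\tfrac12|b|^2+\operatorname{tr}\ell_t\big(\hat B^\top\{\mathbf T+\operatorname{diag}(\hat Ab)\}\hat B\big)$$

is differentiable and strongly convex. Its stationarity equation is $b=\hat A^\top r$, which is equivalent to (3). ∎

In the same way, each symmetric $Y$ determines unique $b_t(Y),H_t(Y),R_t(Y)$ with

$$H_t=Y+D(b_t),\qquad R_t=f_t(H_t),\qquad b_t=a(R_t).$$

**Lemma A.1.** *(i) Given $Y'$ and $b$, let $R=f_t(Y'+D(b))$ and $e=b-a(R)$. Then*

$$\max\{|b-b_t(Y)|,\ t\|R-R_t(Y)\|_F\}\le|e|+\|Y'-Y\|_F/t.$$

*(ii) For invertible $E$,*

$$\|f_t(E^\top HE)-f_t(H)\|_F\le(\|E-I\|_F+\|E^{-1}-I\|_F)/t.$$

*Proof.* Let $H,H'$ have eigenpairs $(x_i,v_i)$ and $(y_j,w_j)$. Then

$$v_i^\top\{f_t(H)-f_t(H')\}w_j=\frac{f_t(x_i)-f_t(y_j)}{x_i-y_j}\,v_i^\top(H-H')w_j,$$

where the quotient is read as zero if $x_i=y_j$. The quotient lies in $[-t^{-2},0]$.

For (i), let $\Delta b$, $\Delta R$ and $\Delta H$ be the differences between the two triples. The display gives $\operatorname{tr}(\Delta R\,\Delta H)\le-t^2\|\Delta R\|_F^2$. Since $\Delta b=e+a(\Delta R)$ and $\Delta H=Y'-Y+D(\Delta b)$,

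$$|\Delta b|^2+t^2\|\Delta R\|_F^2\le|e||\Delta b|+\|Y'-Y\|_F\|\Delta R\|_F.$$

The Cauchy–Schwarz inequality finishes (i).

For (ii), take $H'=E^\top HE$, so that $H-H'=H(I-E)+(E^{-\top}-I)H'$. The absolute value of the quotient, multiplied by $\max(|x_i|,|y_j|)$, is at most $1/t$. Summing squares of the entries proves the claim. ∎

### A.2 The null bound in the Gaussian matrix model

**Proposition A.2.** *Let $Y=G+X$ with $\dim\ker G\ge k$. The probability that, for some $j<k$, some integer $u\ge\omega$ and $t=u^2\sqrt{j+1}$,*

$$\lambda_{j+1}(H_t)\ge10ut\qquad\text{and}\qquad\|R_t\|_F^2\le2u\tag{A.4}$$

*is at most $Ce^{-c\omega^2}$.*

*Proof.* Fix $j$, $u$ and a $(j+1)$-dimensional subspace $\mathcal K\subseteq\ker G$. Drop the subscript $t$, and put

$$F=\|R\|_F^2,\qquad Q=(H+\mathrm it)^{-1},\qquad\Theta=\mathrm itI+D(a(R-Q)).$$

For real $x$, we have $|x+\mathrm it|^{-1}\le f_t(x)$ and $|f_t(x)-(x+\mathrm it)^{-1}|\le2tf_t(x)^2$. Hence

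$$\|Q\|\le1/t,\qquad\|Q\|_F^2\le F,\qquad\|\Theta\|\le t(1+2F).$$

For a unit vector $v\in\mathcal K$, the identity $Gv=0$ gives

$$1=v^\top Q\Theta v+\xi(v),\qquad \xi(v):=v^\top Q\{X+D(a(Q))\}v.\tag{A.5}$$

On the event (A.4), choose $v\in\mathcal K$ orthogonal to the first $j$ eigenvectors of $H$. Then $|Qv|\le1/(10ut)$ and $\|\Theta\|\le5ut$. Therefore $\operatorname{Re}\xi(v)\ge1/2$.

We now bound $\xi(v)$ for a fixed $v$. Let $\chi\in[0,1]$ be a $2$-Lipschitz function of $\sqrt F$ that equals one for $F\le2u$ and zero for $F\ge4u$.

*Lipschitz constant.* Let a dot denote the derivative in $X$ along a direction of unit Frobenius norm. These derivatives exist almost everywhere. Lemma A.1 gives

$$|\dot b|\le1/t,\qquad|\dot\chi|\le2/t^2,\qquad\|\dot H\|\le2.$$

Since $\dot Q=-Q\dot HQ$, it follows that $\|\dot Q\|\le2/t^2$ and $\|\dot\Theta\|\le1/t+2F$. By (A.5), on the support of $\chi$ we have $|\xi|\le Cu$ and $|\dot\xi|\le Cu/t$. So $\chi\xi$ is $Cu/t$-Lipschitz.

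*Mean.* Now let the dot denote the derivative along an independent copy $X'$ of $X$. Gaussian integration by parts and (A.3) cancel the term containing $D(a(Q))$, leaving

$$\mathbb E(\chi\xi)=\mathbb E\big[\dot\chi\,v^\top QX'v-\chi\,v^\top Q\mathcal T(Q)v-\chi\,v^\top QD(\dot b)QX'v\big].$$

The first two terms contribute at most $C/t^2$ in absolute value. With $w=Qv$, the third is a sum over $i$ of products $\{D(\dot b)w\}_i\,(QX'v)_i$. Conditionally on $X$, the two factors have $L^2$ norms at most

$$\frac{\sqrt2}{t}\Big(\sum_l|(D_lw)_i|^2\Big)^{1/2}\qquad\text{and}\qquad\sqrt2\,|Qe_i|.$$

The sum therefore has conditional mean at most $2|w|\|Q\|_F/t\le2\sqrt F/t^2$ in absolute value. Thus $|\mathbb E(\chi\xi)|\le C\sqrt u/t^2$, which is at most $1/8$ for large $u$.

*Conclusion.* For such $u$, Gaussian concentration gives

$$\mathrm P\{|\chi\operatorname{Re}\xi(v)|\ge1/4\}\le2e^{-cu^2(j+1)}.$$

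The function $\operatorname{Re}\xi$ is a quadratic form on $\mathcal K$. Its largest absolute value on the unit sphere is at most twice that on a $1/4$-net, which can be chosen with at most $9^{j+1}$ points. So (A.4) has probability at most $2\cdot9^{j+1}e^{-cu^2(j+1)}$. Sum over $j\ge0$ and $u\ge\omega$. Enlarging $C$ covers small $\omega$. ∎

### A.3 Power in the Gaussian matrix model

**Proposition A.3.** *Let $\mathcal V\subseteq\mathbb R^m$ have codimension $k$. Suppose that the compression $G_1$ of $G$ to $\mathcal V$ satisfies*

$$G_1\succeq\lambda I,\qquad\|K(G_1^{-1})\|\le1-2\varepsilon,$$

*where the inverse is extended by zero. There is a constant $\bar F=\bar F(\varepsilon,c_0)\ge1$ with the following property. For every $\eta>0$ there are $c,\lambda_*>0$, depending only on $\eta,\varepsilon,c_0$, such that if $\lambda\ge\lambda_*$, then with probability at least $1-\eta$,*

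$$\lambda_{k+1}(H_t)\ge c\lambda,\qquad\|R_t\|_F^2\le\bar F\qquad\text{for all }t\in[\sqrt{k+1},\,c\lambda].$$

*Proof.* Until the last step we work on $\mathcal V$. Relations (A.1)–(A.3) remain true after compression.

Let $X_s$ be a matrix Brownian motion with $X_1=X$. Solve

$$J_s=G_1+X_s+\int_0^s\mathcal S(P_y)\,\mathrm dy,\qquad P_s=J_s^{-1}.$$

By Itô's formula and (A.3), the drift of $P_s$ cancels:

$$\mathrm dP_s=-P_s\,\mathrm dX_s\,P_s.$$

Fix a small $\theta\le1/2$, and define

$$F_0=\frac1{\varepsilon c_0^2},\qquad\zeta_s=\theta\lambda e^{-6(F_0+1)s},\qquad m_h=\operatorname{tr}P_s^h,\qquad\Psi_s=\sum_{h\ge3}\zeta_s^{h-2}m_h.$$

By (A.2), $\Psi_0\le2\theta/c_0^2$. Stop the process at time one, or earlier if $\Psi_s$ reaches $1$ or $\|K(P_s)\|$ reaches $1/\varepsilon$. Up to that time the solution exists, $P_s\succ0$, $m_2\le F_0$ and $\|P_s\|\le\delta:=1/\zeta_1$.

*Step 1: the bound on $\Psi$.* Since $\|\mathcal S(P)\|\le2\operatorname{tr}P$ for $P\succeq0$, the drift of $m_h$ is

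$$\frac h2\sum_{\substack{i+j=h+2\\ i,j\ge2}}\operatorname{tr}P^i\mathcal S(P^j)\le h\sum_{\substack{i+j=h+2\\ i,j\ge2}}m_im_j.$$

Using $h\le3(h-2)$, the drift of $\Psi$ is at most

$$\{6(m_2+\Psi)-6(F_0+1)\}\,\zeta\,\partial_\zeta\Psi\le0.$$

The stopped $\Psi$ is a nonnegative supermartingale. It reaches one with probability at most $2\theta/c_0^2$. Choose $\theta$ so that this is at most $\eta/2$.

*Step 2: the bound on $K$.* Write $K_s=K(P_s)$. Itô's formula gives

$$\mathrm dK_{ll'}=-2\operatorname{tr}(PD_lPD_{l'}P\,\mathrm dX)+\big[(K^2)_{ll'}+\operatorname{tr}\{PD_lP\,\mathcal T(PD_{l'}P)\}\big]\mathrm ds.$$

By (A.1),

$$\sum_l\|PD_lP\|_F^2\le\delta^2F_0,\qquad\sum_{l,l'}\|PD_lPD_{l'}P\|_F^2\le\delta^4F_0.$$

The first bound controls the last drift term in Frobenius norm. The second controls the quadratic variation. Doob's inequality then yields

$$K_s=K_0+\int_0^sK_y^2\,\mathrm dy+\mathcal E_s,\qquad\sup_s\|\mathcal E_s\|=O_P(\delta^2).$$

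When this error is at most $\varepsilon$, comparison with the equation $y'=y^2$, $y(0)=1-\varepsilon$, gives $\|K_s\|\le(1-\varepsilon)/\varepsilon<1/\varepsilon$.

Similarly, $a(P_s)$ is a martingale with total quadratic variation at most $2\delta^2F_0$. Put $b=\int_0^1a(P_s)\,\mathrm ds$ and $V=\int_0^1\mathcal T(P_s)\,\mathrm ds$. For large $\lambda$, with probability at least $1-\eta$, the process reaches time one and

$$J_1\succeq\zeta_1I,\qquad\|P_1\|_F^2\le F_0,\qquad|b-a(P_1)|\le1,\qquad\|V\|_F^2\le F_0.$$

*Step 3: return to $\mathbb R^m$.* Extend $V$ and $P_1$ by zero, and put $\tilde H=Y+V+D(b)$. Its compression to $\mathcal V$ is $J_1$, so $\lambda_{k+1}(\tilde H)\ge\zeta_1$ by interlacing.

For $t\le\zeta_1$, we have $f_t(\tilde H)=(\tilde H+L)^{-1}$, where $L=(tI-\tilde H)_+$ has rank at most $k$. Compressing to $\mathcal V$ and removing $L$ each change the inverse by a matrix of rank at most $k$. Hence $f_t(\tilde H)-P_1$ has rank at most $2k$. Its norm is at most $1/t$, because both terms lie between $0$ and $I/t$. It follows that

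$$|b-a(f_t(\tilde H))|\le1+2k/t.$$

For $t\ge\sqrt{k+1}$, Lemma A.1(i) with $Y'=Y+V$ now gives

$$\lambda_{k+1}(H_t)\ge\zeta_1-2\sqrt{F_0}-1-2t,\qquad\|R_t\|_F\le2\sqrt{F_0}+5.$$

Take $c\lambda=\zeta_1/4$ and $\lambda_*$ large. ∎

### A.4 A least favorable mixture

**Proposition A.4.** *Fix $\varepsilon,k_0,\bar\lambda>0$. Let $G\succeq0$ have $k\le k_0$ and $k<m$, and suppose that $\kappa\ge1+\varepsilon$ or $\lambda\le\bar\lambda$. There is a random $G'\succeq0$, independent of $X$, with*

$$\dim\ker G'>k,\qquad\|G'-G\|_1\le C\sqrt q,$$

*such that the likelihood ratio $\mathcal L$ of $G'+X$ to $G+X$ satisfies $\mathbb E\mathcal L^2\le C$. The constant depends only on $\varepsilon,k_0,\bar\lambda,c_0$.*

*Proof.* Put $\langle V,V'\rangle=\frac12\operatorname{tr}V\mathcal T^{-1}(V')$. For independent copies $G',G''$,

$$\mathbb E\mathcal L^2=\mathbb E\exp\langle G'-G,G''-G\rangle.$$

A large constant $\lambda_0\ge\bar\lambda$ is chosen below. If $\lambda\le\lambda_0$, obtain $G'$ by setting one smallest nonzero eigenvalue of $G$ to zero. Then $\mathbb E\mathcal L^2\le e^{\lambda_0^2/(2c_0)}$. From now on, assume $\lambda>\lambda_0$, so that $\kappa\ge1+\varepsilon$.

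*Step 1: random directions.* Let $\Pi$ project onto $\ker G$, and put

$$R=(G+\lambda_0\Pi)^{-1},\qquad K=K(R),\qquad\varrho=\|K\|\ge(1+\varepsilon)^2.$$

Rotate the vectors $a_i$ so that $K$ is diagonal. By (A.2), at most $L=\lceil2/c_0^2\rceil$ of its diagonal entries are at least $\varrho/2$. Call their indices *leading*.

Let $\nu=2L(k+1)$, and let $g$ be an $m\times\nu$ standard normal matrix. Define

$$\mathcal N=(R^{1/2}D_1R^{1/2}g,\ \dots,\ R^{1/2}D_qR^{1/2}g),\qquad\hat K=\mathcal N^\top\mathcal N.$$

Then $\mathbb E\hat K=K\otimes I_\nu$. By (A.1) and (A.2),

$$\mathbb E\|\hat K-K\otimes I_\nu\|_F^2\le2\nu^2\|R\|^2\|R\|_F^2\le\frac{2\nu^2\varrho}{c_0^2\lambda_0^2}.$$

Given a small $\delta>0$, choose $\lambda_0$ large. By Markov's inequality, the event

$$\|\hat K-K\otimes I_\nu\|\le\delta\varrho,\qquad\operatorname{tr}\hat K\le\frac{8\nu\varrho}{c_0^2},\qquad\|R^{1/2}g\|_F^2\le\frac{8\nu\sqrt{m\varrho}}{c_0}\tag{A.6}$$

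then has probability at least $1/2$. Condition $g$ on this event.

*Step 2: creating $k+1$ relations.* For a $\nu\times\nu$ matrix $\Omega\succeq0$, put

$$V(\Omega)=\mathcal T(R^{1/2}g\Omega g^\top R^{1/2}),\qquad\Gamma(\Omega)=R^{1/2}V(\Omega)R^{1/2}=\mathcal N(I\otimes\Omega)\mathcal N^\top.$$

By (A.6), $\|\Gamma(\Omega)\|$ lies between $(1-\delta)\varrho\|\Omega\|$ and $(1+\delta)\varrho\|\Omega\|$.

Let $\Omega$ be the unique maximizer of $\log\det\Omega$ subject to $\Gamma(\Omega)\preceq I$. Then

$$\|\Omega\|\le\frac1{(1-\delta)\varrho},\qquad\det\Omega\ge\{(1+\delta)\varrho\}^{-\nu}.$$

So $\|\varrho\Omega-I\|$ is arbitrarily small when $\delta$ is small. Define

$$G'=G+\lambda_0\Pi-V(\Omega)=R^{-1/2}\{I-\Gamma(\Omega)\}R^{-1/2}\succeq0.$$

Let $k'$ be the multiplicity of the eigenvalue one of $\Gamma(\Omega)$, so that $k'=\dim\ker G'$.

The constraint is strictly feasible, so Lagrange multipliers exist. They give unit vectors $e_1,\dots,e_{k'}$ with $\Gamma(\Omega)e_i=e_i$ and weights $w_i\ge0$ such that

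$$\Omega^{-1}=\sum_{i=1}^{k'}w_i\sum_{l=1}^qy_{il}y_{il}^\top,\tag{A.7}$$

where $y_{il}\in\mathbb R^\nu$ are the blocks of $y_i=\mathcal N^\top e_i$.

Each $y_i$ satisfies $\hat K(I\otimes\Omega)y_i=y_i$. For small $\delta$, this implies

$$|\varrho^{-1}(K\otimes I)y_i-y_i|\le|y_i|/4.$$

The nonleading blocks therefore carry at most one quarter of $|y_i|^2$. Consequently, the leading terms in (A.7) carry at least three quarters of $\operatorname{tr}\Omega^{-1}$. Their sum has rank at most $k'L$ and is bounded above by $\Omega^{-1}$. Hence, for small $\delta$,

$$\tfrac34\operatorname{tr}\Omega^{-1}\le k'L\|\Omega^{-1}\|\le k'L\,\frac{3}{2\nu}\operatorname{tr}\Omega^{-1}.$$

This gives $k'\ge\nu/(2L)=k+1$.

Also, (A.6) gives

$$\|G'-G\|_1\le\lambda_0k+\|\Omega\|\|R^{1/2}g\|_F^2\le C\sqrt q,\qquad\operatorname{tr}\Gamma(\Omega)\le\|\Omega\|\operatorname{tr}\hat K\le C.$$

*Step 3: the second moment.* Take $\delta$ small enough that $\|\Omega\|\le1/(1+\varepsilon)$. Write $V=V(\Omega)$ and $\Gamma=\Gamma(\Omega)$, and let $(g',\Omega',V')$ be an independent copy of $(g,\Omega,V)$. Since $\mathcal T^{-1}(V')=R^{1/2}g'\Omega'g'^\top R^{1/2}$,

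$$\langle\Pi,V'\rangle\ge0,\qquad\langle V,V'\rangle=\tfrac12\operatorname{tr}(\Omega'g'^\top\Gamma g')\le\frac{\operatorname{tr}(g'^\top\Gamma g')}{2(1+\varepsilon)}.$$

Remove the conditioning on $g'$, at the cost of a factor two, and integrate. Because $0\preceq\Gamma\preceq I$,

$$\mathbb E\mathcal L^2\le2e^{\lambda_0^2k/(2c_0)}\,\mathbb E\det\Big(I-\frac{\Gamma}{1+\varepsilon}\Big)^{-\nu/2}\le C\,\mathbb E\Big(1+\frac1\varepsilon\Big)^{\nu\operatorname{tr}\Gamma/2}\le C.\qquad∎$$

### A.5 Gaussian approximation of the Gram matrix

**Lemma A.5.** *Let $Z$ have independent rows $z_a\sim N(0,A_a)$, $a\le n$, where*

$$\operatorname{tr}A_a^2=1,\qquad\|A_a\|^2\le1/d,\qquad\tau_{ab}=\operatorname{tr}A_aA_b\ge c_0.$$

*Let $U$ be a fixed matrix with at most $n$ orthonormal columns. If $n^3=o(d)$, then the total variation distance between*

$$\big(ZU,\ ZZ^\top-\operatorname{diag}(\operatorname{tr}A_a)\big)\qquad\text{and}\qquad(ZU,\ \tilde X)$$

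*tends to zero, uniformly in $U$. Here $\tilde X$ is the $n\times n$ Gaussian matrix with profile $\tau$, independent of $Z$.*

*Proof.* For $a=1,\dots,n$, reveal in turn $U^\top z_a$, then $(z_b^\top z_a)_{b<a}$, then $|z_a|^2$. At step $i$, let $h_i$ be one minus the Hellinger affinity between the true conditional law and the target law.

It suffices to prove $\sum_i\mathbb Eh_i\to0$, by the following standard argument. The running likelihood ratio $L_i$ of the target to the true law is a nonnegative supermartingale, so $\mathbb E\sup_i\sqrt{L_i}\le2$. Stop just before $\sum_ih_i$ exceeds $\epsilon$. Telescoping shows that the stopped laws have affinity at least $1-2\epsilon$. The total variation distance is therefore at most $2\sqrt\epsilon+\mathrm P(\sum_ih_i>\epsilon)$.

By convexity, we may bound $\mathbb Eh_i$ after conditioning further on $z_1,\dots,z_{a-1}$. Write $A=A_a$ and $z_a=A^{1/2}g$ with $g$ standard normal. The first of the three steps contributes nothing.

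For the second step, let $\Pi_0$ project onto the range of $A^{1/2}U$. Given $\Pi_0g$, the vector $(z_b^\top z_a)_{b<a}$ is normal, with mean $(z_b^\top A^{1/2}\Pi_0g)_b$ and covariance $(z_b^\top A'z_c)_{b,c}$, where $A'=A^{1/2}(I-\Pi_0)A^{1/2}$.

The mean has expected squared norm at most $n^2/d$. Each covariance entry has variance at most $2/d$. The off-diagonal entries are centered, and the diagonal entries have means within $n/d$ of $\tau_{ab}$. The squared Hellinger distance to $N(0,\operatorname{diag}(\tau_{ab})_b)$ is at most a constant times the sum of the squared mean error and the squared Frobenius covariance error. So this step contributes $O(n^2/d)$.

For the third step, let $\Pi$ project onto the range of $A^{1/2}(U,z_1,\dots,z_{a-1})$, which has rank at most $2n$. Put $A''=\Pi^\perp A\Pi^\perp$ and $w=\Pi^\perp A\Pi g$. Then $|z_a|^2-\operatorname{tr}A=\xi_0+\xi$, where

$$\xi_0=g^\top\Pi A\Pi g-\operatorname{tr}\Pi A,\qquad\xi=g^\top A''g-\operatorname{tr}A''+2w^\top g.$$

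Each of $\mathbb E\xi_0^2$, $\mathbb E|w|^2$ and $1-\|A''\|_F^2$ is $O(n/d)$.

Given $\Pi g$, integration by parts yields $\mathbb E\xi\phi(\xi)=\mathbb E\,T\phi'(\xi)$ for smooth $\phi$, where $T=2(A''g+w)^\top(A''g+2w)$. The conditional mean of $T$ is $2\|A''\|_F^2+4|w|^2$, and its conditional variance is at most $(8+36|w|^2)/d$. Stein's bound [23] states that the total variation distance from $\xi$ to $N(0,2)$ is at most $\mathbb E|T-2|$. Including the shift $\xi_0$, this step contributes $O(\sqrt{n/d})$.

Altogether, $\sum_i\mathbb Eh_i=O(n^3/d+\sqrt{n^3/d})\to0$. ∎

### A.6 Proofs of Theorems 2.2 and 2.3

All error terms below are uniform in $M$, and matrix errors are measured in Frobenius norm.

*Step 1: estimation of $\tau$.* The moment condition in (B2) is preserved by sums of independent vectors. If independent centered vectors $y,y'$ satisfy it and have covariances $A,A'$, then conditioning and Minkowski's inequality give

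$$\mathbb E(y^\top y')^4\le C(\operatorname{tr}AA')^2.\tag{A.8}$$

So each $\tilde\tau_{il}$ is an unbiased U-statistic whose kernel has bounded second moment. Under (B2), its variance is $O(\eta)$ with $\eta=1/n_0$.

Under (B1), the first-order Hoeffding projections have variance $O\{\operatorname{tr}(A_iA_l)^2\}=O(1/d)$. In that case we may take $\eta=n_0^{-2}+(n_0d)^{-1}$.

In both cases $q^3\eta\to0$. The map $(\cdot)_+$ is a contraction in Frobenius norm. Choosing $\hat B=BE_2$ with $E_2=(B^\top\hat\Lambda B)^{-1/2}$, we obtain

$$\sqrt q\,\|\hat\tau-\tau\|_F=o_P(1),\qquad q\,\|E_2-I\|_F=o_P(1).\tag{A.9}$$

*Step 2: reduction to the Gaussian matrix model.* We claim that, on a suitable probability space,

$$B^\top\mathbf TB=E_1^\top(G^*+X)E_1+o_P(1),\qquad q^{3/2}\|E_1-I\|_F=o_P(1).\tag{A.10}$$

Here $G^*\succeq0$ is independent of $X$, and $\dim\ker G^*\ge k$. Moreover, if $\lambda\to\infty$, then $G^*\succeq(1-o_P(1))G$ on $(\ker G)^\perp$.

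Let $Z$ have rows $(\bar x_i-\mu_i)^\top$. Write $B^\top M=G^{1/2}U^\top$ with $U^\top U=I_m$, and put $\Xi=B^\top ZU$. If $X^\circ$ is the matrix $\mathbf T$ computed from the centered observations, then

$$B^\top\mathbf TB=G+G^{1/2}\Xi^\top+\Xi G^{1/2}+B^\top X^\circ B.$$

Under (B1), replacing $\operatorname{tr}S_i/n_i$ by $\operatorname{tr}A_i$ in $X^\circ$ costs $O_P(\sqrt{q/n_0})$. Lemma A.5 then couples $X^\circ$, up to $o_P(1)$, with an $\tilde X$ independent of $\Xi$. A direct calculation gives $\mathbb E\|\Xi\Xi^\top\|_F^2\le4q^3/d$. Thus

$$B^\top\mathbf TB=(G^{1/2}+\Xi)(G^{1/2}+\Xi)^\top+X+o_P(1).\tag{A.11}$$

By interlacing with the compression to $\ker G$, the $k$ smallest eigenvalues of the first term have Euclidean norm at most $\|\Xi\Xi^\top\|_F$. Set them to zero to obtain $G^*$, and take $E_1=I$. The lower bound on $G^*$ follows from $\|\Xi\|=o_P(1)$.

Under (B2), replace the observations one at a time by normal ones with the same first two moments. The matrix $X^\circ$ is affine in each observation. By (A.8), the part involving a given observation from sample $i$ has third Frobenius moment $O\{(q/n_i)^{3/2}\}$.

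Smooth a bounded $1$-Lipschitz test function with Gaussian noise of coordinate standard deviation $\epsilon/q$. This changes the function by $O(\epsilon)$ and bounds its third derivatives by $O(q^2/\epsilon^2)$. Lindeberg's argument gives a total error

$$O\big(\epsilon+q^{9/2}n_0^{-1/2}\epsilon^{-2}\big).$$

Together with the normal case and Strassen's coupling theorem, this yields $X^\circ=\tilde X+o_P(1)$.

Now take $G^*=G$ and $E_1=I+(G+I)^{-1/2}\Xi^\top$. We have $\|\Xi\|_F=O_P(qd^{-1/4})$ and $\|(G+I)^{1/2}-G^{1/2}\|\le1$. Expanding $E_1^\top(G+I)E_1$ shows that

$$E_1^\top GE_1=G+G^{1/2}\Xi^\top+\Xi G^{1/2}+O_P(\|\Xi\|_F).$$

Since $\|X\|_F=O_P(q)$ and $q^{10}=o(d)$, the claim (A.10) follows.

*Step 3: comparison of the equations.* Put $Y=G^*+X$, $E=E_1E_2$ and $H'=E^{-\top}\hat H_tE^{-1}$. Define

$$\mathcal D_\tau(P)=B^\top\operatorname{diag}\{\tau\operatorname{diag}(BPB^\top)\}B=D(a(P)),$$

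and define $\mathcal D_{\hat\tau}$ in the same way. Then

$$\|\mathcal D_\tau(P)\|_F\le q\|P\|_F,\qquad\|\mathcal D_{\hat\tau}(P)-\mathcal D_\tau(P)\|_F\le\|\hat\tau-\tau\|_F\|P\|_F.$$

Equations (3) and (A.10) give

$$H'=Y+E_1^{-\top}\mathcal D_{\hat\tau}\big(E_2f_t(\hat H_t)E_2^\top\big)E_1^{-1}+o_P(1).$$

Use $\|f_t(\cdot)\|\le1$, $\|f_t(\cdot)\|_F\le\sqrt q$, Lemma A.1(ii), (A.9) and (A.10). They give

$$H'=Y+D(a(f_t(H')))+o_P(1),$$

uniformly in $t\ge1$. By Lemma A.1, again uniformly in $t\ge1$,

$$\|H'-H_t(Y)\|=o_P(1),\qquad\|f_t(\hat H_t)-R_t(Y)\|_F=o_P(1).$$

The ordered eigenvalues of $\hat H_t$ and $H'$ differ by factors $1+o_P(1)$, by Ostrowski's theorem.

*Step 4: conclusion.* Outside an event of probability $o(1)$, condition (4) implies (A.4) for all $j$ and $u$ simultaneously. Proposition A.2, applied conditionally on $G^*$, proves Theorem 2.2.

For Theorem 2.3, the case $k=m$ is trivial. Otherwise, apply Proposition A.3 conditionally on $G^*$, with $\mathcal V=(\ker G)^\perp$. Its hypotheses hold with probability tending to one, with $\lambda/2$ in place of $\lambda$, by Step 2 and the monotonicity of $K$.

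Take $j=k$ and $u=\lceil\max(\omega,2\bar F)\rceil$. Then $20ut=20u^3\sqrt{k+1}=o(\lambda)$. So (4) holds with probability tending to one, which gives $\hat k\le k$. The last assertion of the theorem follows from Theorem 2.2. ∎

### A.7 Proof of Theorem 2.4

Take $G'$ from Proposition A.4. Keep the covariance matrices fixed, and replace $M$ by

$$M'=M+B(G'^{1/2}-G^{1/2})U^\top.$$

Then $B^\top M'=G'^{1/2}U^\top$, so $M'$ has more than $k$ relations.

In case 1, the residuals are independent of the sample means, and their law does not involve $M$. The procedure is therefore a randomized function of the Gram matrix of the rows of $B^\top(\bar x_1,\dots,\bar x_q)^\top$. Put $n=q$.

In case 2, append to these rows the $N-q$ Helmert contrasts, scaled so that those from sample $i$ have covariance $A_i$. By invariance, the procedure is a function of the enlarged Gram matrix. Put $n=N$.

In either case, the Gram matrix is the sum of three terms:

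- the signal $G'$, in its upper left block;
- a term linear in $G'^{1/2}$ and $ZU$;
- an orthogonal compression of $ZZ^\top$.

Here $Z$ is the matrix of the $n$ independent noise vectors. By Lemma A.5, we may replace $ZZ^\top$ by $\operatorname{diag}(\operatorname{tr}A_a)+\tilde X$, with $\tilde X$ independent of $ZU$, at a total variation cost of $o(1)$.

Next, replace $G'^{1/2}$ by $G^{1/2}$ in the linear term. The Powers–Størmer inequality [24] states that $\|G'^{1/2}-G^{1/2}\|_F^2\le\|G'-G\|_1$. So the resulting shift has expected squared Frobenius norm

$$O\big(nd^{-1/2}\sqrt q\big)=o(1).$$

The covariance operator of $\tilde X$ is at least $2c_0$, so this replacement also costs $o(1)$ in total variation.

After both replacements, the Gram matrix is obtained from $G'+X$ by a randomization that does not depend on $G'$. The same randomization, applied to $G+X$, approximates its law under $M$.

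Let $\varphi$ be the resulting conditional probability of $\{\tilde k>k\}$ given the Gaussian matrix. Validity gives a constant $c>0$ such that $\mathbb E\varphi(G'+X)\ge c$ eventually. By the Cauchy–Schwarz inequality,

$$c^2\le\mathbb E\mathcal L^2\cdot\mathbb E\varphi(G+X)\le C\{\mathrm P_M(\tilde k>k)+o(1)\}.$$

This proves the theorem. ∎

For Corollary 2.5, sufficiency follows from Theorems 2.2 and 2.3 with $\omega\to\infty$ slowly. Necessity follows by applying Theorem 2.4 along a subsequence.

### A.8 Proof of Proposition 3.1

Here $\tau_{il}=1$ and $\kappa^2=\operatorname{tr}G^{-2}$. This equals $\theta^{-2}$ in case (a) and is at most $2\theta^{-2}$ in case (b). Theorem 2.3 gives $\mathrm P(\hat k=0)\to1$.

By (A.11),

$$B^\top\mathbf TB\preceq(1+o_P(1))G+X+o_P(1)I,$$

where $X$ is a GOE matrix. In case (a), use $\lambda_1(X)/\sqrt q\to-2$ in probability.

In case (b), let $x=(X_{21},\dots,X_{q1})^\top$ and $v=(1,\,-x^\top/(\theta|x|))^\top$. Since $|x|/\sqrt q\to1$ in probability,

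$$v^\top Gv=\theta+\sqrt q/\theta,\qquad v^\top Xv=-(2+o_P(1))\sqrt q/\theta+O_P(1).$$

As $\theta=o(\sqrt q/\theta)$, we have $T_n(Bv)<0$ with probability tending to one. ∎
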